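\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Monotone preferences and stochastic interest rate]{Portfolio choice under monotone preferences with a stochastic interest rate - a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Trybu{\l}a and Zawisza found a saddle point of the monotone mean-variance game in a market driven by one Brownian motion, with a uniformly non-degenerate short rate whose drift, volatility and market price of risk are bounded and Lipschitz. We give a short proof of their theorem under the same assumptions. Their two coupled parabolic equations reduce to independent linear equations for the first two moments of the state price density, and the saddle point is read off from the two associated martingales. Neither the Hamilton-Jacobi-Bellman-Isaacs equation nor bounds on derivatives are needed. The argument also covers the Vasicek model.
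\end{abstract}

\maketitle

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Markowitz} can rank a payoff above another one which is larger in every state. Maccheroni et al. \cite{Maccheroni} repaired this defect by passing to a worst-case expectation with a quadratic penalty. In continuous time the new criterion leads to a stochastic differential game, which Trybu{\l}a and Zawisza solved for a stochastic factor model in \cite{TZfactor} and for a stochastic interest rate in \cite{TZ}.

The main result of \cite{TZ}, Theorem 4.1 there, expresses a saddle point through the classical solutions $H$ and $G$ of two parabolic equations. Its proof has two laborious parts. One is the analysis of a Hamilton-Jacobi-Bellman-Isaacs equation, together with a verification theorem whose proof is in \cite{TZfactor}. The other is the construction of $G$. The coefficients of its equation contain $H_r/H$, so one must first bound this quotient and its derivative.

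In this note we prove the same theorem without either part. Put $\Gamma=-1/H$ and $K=-G/H^2$. These functions are the first and the second moment of the state price density $\xi$, and each solves a linear equation containing only the data of the model. One lemma therefore constructs both. The martingale $\xi\Gamma$, normalized, is the worst-case density, and a linear combination of the martingales $\xi\Gamma$ and $\xi^2K$ is the deflated optimal wealth. Besides basic It\^o calculus and martingale representation, we use only the textbook existence theorem for linear parabolic equations which is also the starting point of \cite{TZ}.

Several ingredients are known. The budget equation belongs to the classical martingale method, see Karatzas and Shreve \cite{KS}. Li et al. \cite[Section 2]{LLP} applied this method to monotone preferences in a complete market, and Lemma \ref{verification} below is essentially their argument. They take the budget equation and admissible replication as given, and do not construct the strategy. For the mean-variance criterion, the splitting of the optimal wealth into a zero-coupon bond and one further fund appears in Bajeux-Besnainou and Portait \cite{BP}, and a related linearization of the Riccati equation in Lim and Zhou \cite{LZ}. From \cite{TZ} we borrow the substitutions which solve the equation for $H$. The identity in \cite[Lemma 2.4]{TZ} serves here as the definition of the optimal wealth. What we add is the parallel treatment of $G$ through $K$, and a short derivation of the budget equation for every strategy admissible in the sense of \cite{TZ}.

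For the relation between monotone and classical mean-variance investment see \v{C}ern\'y \cite{Cerny}, Strub and Li \cite{SL}, and Hu et al. \cite{HSX}. The closest later work with a random interest rate is Chen et al. \cite{CHL}, where the analogues of $H$ and $G$ are obtained, one after the other, from backward stochastic equations and BMO estimates. Their formula for the analogue of $G$ is in effect a conditional second moment. They assume that $\E[\int_t^T r_s^2\,ds\,|\,\mathcal F_t]$ is uniformly bounded, which excludes the non-degenerate short rates considered here.

\section{Model description}

We work in the setting of \cite{TZ}. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,P)$ and let $(\mathcal F_t)_{0\le t\le T}$ be its augmented filtration. Fix $x_0,r_0\in\R$, $y_0>0$ and $t_0\in[0,T)$. All processes live on $[t_0,T]$, and we write
\[
\|U\|:=\sup_{t_0\le t\le T}|U_t|.
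\]
A bank account pays the short rate
\[
dr_t=\bar\mu(r_t)\,dt+\bar\sigma(r_t)\,dW_t,\qquad r_{t_0}=r_0.
\]
A risky asset has a continuous volatility $\sigma(r,t)>0$ and market price of risk $\lambda(r)$. Holding the amount $\pi_t$ in this asset produces the wealth
\begin{equation}\label{wealth}
dX^\pi_t=(r_tX^\pi_t+\lambda\sigma\pi_t)\,dt+\sigma\pi_t\,dW_t,\qquad X^\pi_{t_0}=x_0.
\end{equation}
In formulas for processes, functions of $(r,t)$ are evaluated at $(r_t,t)$. On such functions the subscripts $r,t$ denote partial derivatives, and the subscript $0$ denotes the value at $(r_0,t_0)$. Until Section \ref{sec:vasicek} we assume that
\begin{equation}\label{A}
\bar\sigma^2>\varepsilon>0\quad\text{and}\quad \bar\mu,\ \bar\sigma,\ \bar\sigma\lambda\ \text{ are bounded and Lipschitz.}\tag{A}
\end{equation}
Then $\lambda=(\bar\sigma\lambda)/\bar\sigma$ is bounded and Lipschitz too.

Let $\mathcal M$ consist of the progressively measurable processes $\eta$ whose stochastic exponential $Z^\eta=\mathcal E(\int_{t_0}^{\cdot}\eta\,dW)$ is defined and satisfies $\E Z^\eta_T=1$ and $\E(Z_T^\eta)^2<\infty$. We put $Y^\eta=y_0Z^\eta$ and denote by $\E^\eta$ the expectation under the measure with density $Z^\eta_T$.

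\begin{definition}
A progressively measurable strategy $\pi$ is admissible, $\pi\in\mathcal A$, if \eqref{wealth} has a unique solution and $\E^\eta\|X^\pi\|<\infty$ for every $\eta\in\mathcal M$.
\end{definition}

\subsection*{Statement of the problem}

The investor minimizes, and the opponent maximizes,
\begin{equation}\label{J}
J^{\pi,\eta}:=\E^\eta\left[-X^\pi_T-Y^\eta_T\right]=-\E\left[Z^\eta_TX^\pi_T\right]-y_0\E(Z^\eta_T)^2.
\end{equation}
A pair $(\pi^*,\eta^*)\in\mathcal A\times\mathcal M$ is a saddle point if
\[
J^{\pi^*,\eta}\le J^{\pi^*,\eta^*}\le J^{\pi,\eta^*}\qquad\text{for all }\pi\in\mathcal A,\ \eta\in\mathcal M.
\]
It will be described by the solutions of equations (2.16) and (2.17) of \cite{TZ}, namely
\begin{align}
H_t+\tfrac12\bar\sigma^2H_{rr}+(\bar\mu-\bar\sigma\lambda)H_r-\bar\sigma^2\frac{H_r^2}{H}+rH&=0,& H(\cdot,T)&=-1,\label{eqH}\\
G_t+\tfrac12\bar\sigma^2G_{rr}+(\bar\mu+2\bar\sigma\rho)G_r+\rho^2G&=0,& G(\cdot,T)&=-1,\label{eqG}
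\end{align}
where $\rho:=-\lambda-\bar\sigma H_r/H$.

\subsection*{The budget equation}

The state price density is
\[
\xi_t:=\exp\left\{-\int_{t_0}^t\left(r_s+\tfrac12\lambda^2\right)ds-\int_{t_0}^t\lambda\,dW_s\right\},\qquad d\xi_t=-\xi_t(r_t\,dt+\lambda\,dW_t).
\]
Let $\mathcal S$ be the set of continuous adapted processes $U$ such that $\|U\|$ has finite moments of all orders. It is closed under linear combinations and products.

\begin{lemma}\label{moments}
The processes $\xi$ and $e^{k|r|}$, $k>0$, belong to $\mathcal S$.
\end{lemma}

\begin{proof}
Let $dU=a\,dt+b\,dW$, with $a,b$ bounded and $U_{t_0}$ constant. For each real $k$, the process $e^{kU}$ is at most a constant times the square integrable martingale $\mathcal E(\int kb\,dW)$. By Doob's inequality, $e^{\|U\|}$ has all moments. Apply this to $U=r$ and to $U=\int\lambda\,dW$, and note that $\|\xi\|\le\exp\{T\|r\|+\|\int\lambda\,dW\|\}$.
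\end{proof}

\begin{lemma}\label{budget}
\textup{(i)} An It\^o process $X$ with $X_{t_0}=x_0$ and diffusion coefficient $\sigma\pi$ solves \eqref{wealth} if and only if $\xi X$ is a local martingale.

\textup{(ii)} Every $\pi\in\mathcal A$ satisfies $\E[\xi_TX^\pi_T]=x_0$.
\end{lemma}

\begin{proof}
(i) If $dX=a\,dt+\sigma\pi\,dW$, then $\xi X$ has drift $\xi(a-rX-\lambda\sigma\pi)$.

(ii) We test admissibility against the density proportional to $\|\xi\|$. The martingale $N_t=\E[\,\|\xi\|\mid\mathcal F_t]/\E\|\xi\|$ is square integrable. It is bounded away from zero because $\|\xi\|\ge1$, and $N_{t_0}=1$ because $\xi$ is independent of $\mathcal F_{t_0}$. By martingale representation, $N=Z^\eta$ for some $\eta\in\mathcal M$. Hence
\[
\E\|\xi X^\pi\|\le\E\bigl[\|\xi\|\,\|X^\pi\|\bigr]=\E\|\xi\|\cdot\E^\eta\|X^\pi\|<\infty,
\]
so the local martingale $\xi X^\pi$ is a martingale.
\end{proof}

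\subsection*{A criterion for the saddle point}

Only terminal values need to be checked.

\begin{lemma}\label{verification}
A pair $(\pi^*,\eta^*)\in\mathcal A\times\mathcal M$ is a saddle point if, for some constant $c$,
\[
Z^{\eta^*}_T=\frac{\xi_T}{\E\xi_T}\qquad\text{and}\qquad X^{\pi^*}_T=c-2y_0Z^{\eta^*}_T.
\]
\end{lemma}

\begin{proof}
By \eqref{J} and Lemma \ref{budget}(ii),
\begin{equation}\label{value}
J^{\pi,\eta^*}=-\frac{x_0}{\E\xi_T}-y_0\frac{\E\xi_T^2}{(\E\xi_T)^2}
\end{equation}
does not depend on $\pi\in\mathcal A$. For $\eta\in\mathcal M$,
\[
J^{\pi^*,\eta}=-c+y_0\E\left[2Z^\eta_TZ^{\eta^*}_T-(Z^\eta_T)^2\right]=J^{\pi^*,\eta^*}-y_0\E\bigl(Z^\eta_T-Z^{\eta^*}_T\bigr)^2.\qedhere
\]
\end{proof}

\section{Classical solutions to the two equations}

A classical solution is one of class $\mathcal C^{2,1}(\R\times[0,T))\cap\mathcal C(\R\times[0,T])$. Let $\mathcal U$ be the set of functions $u$ of this class with $|u(r,t)|\le Ce^{C|r|}$ for some $C$. We use the following standard fact.

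\begin{theorem}[{Friedman \cite[Chapter 6, Theorem 4.6 and estimate (4.12)]{Friedman}}]\label{friedman}
If $a,b,q$ are bounded Lipschitz functions on $\R\times[0,T]$ and $\inf a>0$, then the problem
\[
F_t+aF_{rr}+bF_r+qF=0,\qquad F(\cdot,T)=1,
\]
has a bounded classical solution.
\end{theorem}

For $p=1,2$ put
\[
L_pu:=u_t+\tfrac12\bar\sigma^2u_{rr}+(\bar\mu-p\bar\sigma\lambda)u_r+\left(\tfrac12p(p-1)\lambda^2-pr\right)u.
\]
This operator is chosen so that, by It\^o's formula, on $[t_0,T)$
\begin{equation}\label{ito}
d(\xi^pu)=\xi^p\left[L_pu\,dt+(\bar\sigma u_r-p\lambda u)\,dW\right].
\end{equation}

\begin{lemma}\label{linear}
For $p=1,2$ the problem $L_pu=0$, $u(\cdot,T)=1$, has exactly one solution in $\mathcal U$. This solution is positive, $\xi^pu$ is a martingale in $\mathcal S$, and $u_0=\E\xi_T^p$.
\end{lemma}

\begin{proof}
Let $\tau=T-t$. The substitution $u=e^{-p\tau r}F$ cancels the unbounded term $-pr$ and leaves the problem of Theorem \ref{friedman} with
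\[
a=\tfrac12\bar\sigma^2,\qquad b=\bar\mu-p\bar\sigma(\lambda+\tau\bar\sigma),\qquad
q=\tfrac12p^2(\lambda+\tau\bar\sigma)^2-p\left(\tau\bar\mu+\tfrac12\lambda^2\right).
\]
These coefficients are bounded and Lipschitz, so a solution in $\mathcal U$ exists.

For any solution $u\in\mathcal U$, the process $\xi^pu$ is a local martingale on $[t_0,T)$ by \eqref{ito}, and lies in $\mathcal S$ by Lemma \ref{moments}. By dominated convergence it is a martingale on $[t_0,T]$, so $u_0=\E\xi_T^p>0$. Since $(r_0,t_0)$ is arbitrary, this gives uniqueness and positivity.
\end{proof}

Denote the solution by $\Gamma$ for $p=1$ and by $K$ for $p=2$.

\begin{lemma}\label{HG}
The functions
\[
H=-\frac1\Gamma,\qquad G=-\frac{K}{\Gamma^2}
\]
are classical solutions to \eqref{eqH} and \eqref{eqG}, and the only ones with $1/H\in\mathcal U$ and $G/H^2\in\mathcal U$.
\end{lemma}

\begin{proof}
For any non-vanishing $H$, the left-hand side of \eqref{eqH} equals $H^2L_1(-1/H)$. So the claims about $H$ are Lemma \ref{linear} with $p=1$. Now $\rho=\bar\sigma\Gamma_r/\Gamma-\lambda$, and
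\[
L_2(\Gamma^2)=2\Gamma L_1\Gamma+(\bar\sigma\Gamma_r-\lambda\Gamma)^2=\rho^2\Gamma^2.
\]
For any $G$ the product rule then gives
\begin{align*}
L_2(\Gamma^2G)&=G\,L_2(\Gamma^2)+\Gamma^2\left[G_t+\tfrac12\bar\sigma^2G_{rr}+(\bar\mu-2\bar\sigma\lambda)G_r\right]+2\bar\sigma^2\Gamma\Gamma_rG_r\\
&=\Gamma^2\left[G_t+\tfrac12\bar\sigma^2G_{rr}+(\bar\mu+2\bar\sigma\rho)G_r+\rho^2G\right].
\end{align*}
So the claims about $G$ are Lemma \ref{linear} with $p=2$ and $u=-\Gamma^2G$.
\end{proof}

\begin{remark}
As for the heat equation, uniqueness requires a growth condition. In \cite{TZ} the solutions are those with $e^{r(T-t)}/H$ and $G$ bounded. They lie in the classes of Lemma \ref{HG}, and so coincide with ours.
\end{remark}

\section{The saddle point}

\begin{theorem}[{Trybu{\l}a and Zawisza \cite[Theorem 4.1]{TZ}}]\label{main}
Assume \eqref{A}, and let $H$ and $G$ be the classical solutions to \eqref{eqH} and \eqref{eqG}, unique in the sense of Lemma \ref{HG}. For all initial conditions $(x_0,y_0,r_0,t_0)$ the Markov controls
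\begin{align}
\pi^*_t&=2Y_t^{\eta^*}G\left[\frac{\lambda}{\sigma}\frac1H+\frac{\bar\sigma}{\sigma}\left(\frac{H_r}{H^2}-\frac{G_r}{GH}\right)\right]-X_t^{\pi^*}\frac{\bar\sigma}{\sigma}\frac{H_r}{H},\label{pistar}\\
\eta^*_t&=-\lambda-\bar\sigma\frac{H_r}{H}\label{etastar}
\end{align}
form a saddle point in $\mathcal A\times\mathcal M$. The value of the game is $H_0x_0+G_0y_0$.
\end{theorem}

\begin{proof}
The martingales $\xi\Gamma$ and $\xi^2K$ are positive and continuous on the closed interval $[t_0,T]$, and so have finite quadratic variation there. Hence \eqref{ito} holds for them up to time $T$, and $\Gamma$, $K$, $G$, evaluated at $(r_t,t)$, are It\^o processes on $[t_0,T]$.

Put $Z=\xi\Gamma/\Gamma_0$. This is a martingale in $\mathcal S$ starting from $1$, and $dZ=\rho Z\,dW$ by \eqref{ito}. Thus $\eta^*=\rho$ belongs to $\mathcal M$, $Z^{\eta^*}=Z$, and $Z_T=\xi_T/\E\xi_T$.

Next, put $Y=y_0Z$, $c=x_0/\Gamma_0-2G_0y_0$ and
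\[
X:=\Gamma\,(c+2GY)=c\,\Gamma-\frac{2y_0}{\Gamma_0}\,\xi K.
\]
The first expression shows that $X_{t_0}=x_0$, that $X_T=c-2y_0Z_T$, and that the diffusion coefficient of $X$ is
\begin{equation}\label{diffusion}
\sigma\pi^*:=2\Gamma Y(\rho G+\bar\sigma G_r)+\bar\sigma\frac{\Gamma_r}{\Gamma}X.
\end{equation}
The second shows that $X\in\mathcal S$ and that $\xi X$ is a martingale. By Lemma \ref{budget}(i), $X=X^{\pi^*}$, and substituting $\Gamma=-1/H$ turns \eqref{diffusion} into \eqref{pistar}. The wealth equation is linear in $X$, also after \eqref{pistar} is inserted, so its solution is unique. By the Cauchy-Schwarz inequality, $\E^\eta\|X\|<\infty$ for all $\eta\in\mathcal M$. Hence $\pi^*\in\mathcal A$.

Lemma \ref{verification} now applies, and by \eqref{value} the value is $-x_0/\Gamma_0-y_0K_0/\Gamma_0^2=H_0x_0+G_0y_0$.
\end{proof}

\begin{remark}
As in \cite[Theorem 4.1]{TZ}, formula \eqref{pistar} contains $Y^{\eta^*}$. One may also let the investor react to a deviation $\eta\in\mathcal M$ by using \eqref{diffusion} with $Y=Y^\eta$. The payoff is then still at most $H_0x_0+G_0y_0$. This supplement is the only place where we need a bound on a derivative.

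By \cite[Chapter 6, Theorems 4.5 and 4.6]{Friedman}, the solution in Theorem \ref{friedman} can be written as $F(r,t)=1+\int_t^T\!\int_\R\Phi(r,t;z,s)q(z,s)\,dz\,ds$, where the fundamental solution satisfies $|\Phi_r|\le C(s-t)^{-1}e^{-(r-z)^2/(C(s-t))}$. So $F_r$ is bounded. This applies to $e^{\tau r}\Gamma$ and $e^{2\tau r}K$. The former is bounded away from zero, since by Jensen's inequality $\Gamma_0\ge e^{\E\log\xi_T}\ge e^{-r_0(T-t_0)-C}$. Therefore $G$, $\rho$ and $\kappa:=\rho G+\bar\sigma G_r$ are bounded.

With $Y=Y^\eta$, It\^o's formula gives $d(HX)=-2\kappa Y(dW-\rho\,dt)$, so $\|HX\|$ is square integrable, as is $\|Y\|$. The drift of $YHX$ is $-2\kappa Y^2(\eta-\rho)$, and by \eqref{eqG} the drift of $GY^2$ is $Y^2(\eta-\rho)\left[(\eta+\rho)G+2\bar\sigma G_r\right]$. Thus $Y(HX+GY)$ has drift $GY^2(\eta-\rho)^2\le0$ and an integrable supremum. It is a supermartingale, which gives $\E^\eta[-X_T-Y_T]\le H_0x_0+G_0y_0$.
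\end{remark}

\section{Example - the Vasicek short rate}\label{sec:vasicek}

In proving Theorem \ref{main} we used \eqref{A} only for Lemma \ref{moments} and for existence in Lemma \ref{linear}. Both are immediate in the Vasicek model, where $\bar\mu(r)=\bar\theta-\alpha r$ with $\alpha>0$, the coefficients $\bar\theta,\bar\sigma,\lambda$ are real constants, and $\sigma=\sigma(t)>0$ is continuous. Put $B(t)=(1-e^{-\alpha(T-t)})/\alpha$.

\begin{theorem}[{\cite[Theorem 5.1]{TZ}}]
In the Vasicek model, \eqref{pistar} and \eqref{etastar} define a saddle point in $\mathcal A\times\mathcal M$, with
\begin{align*}
H(r,t)&=-\exp\left\{B(t)r+\int_t^T\left[(\bar\theta-\bar\sigma\lambda)B(s)-\tfrac12\bar\sigma^2B^2(s)\right]ds\right\},\\
G(r,t)&=-\exp\left\{\int_t^T(\lambda+\bar\sigma B(s))^2\,ds\right\}.
\end{align*}
\end{theorem}

\begin{proof}
The process $U_t=e^{\alpha t}r_t$ has bounded drift and diffusion coefficients, and $\|r\|\le\|U\|$. So the proof of Lemma \ref{moments} applies. Since $B'=\alpha B-1$, the function
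\[
u(r,t)=\exp\left\{-pB(t)r+\int_t^T\left[\tfrac12p^2(\lambda+\bar\sigma B(s))^2-p\left(\bar\theta B(s)+\tfrac12\lambda^2\right)\right]ds\right\}
\]
solves $L_pu=0$, $u(\cdot,T)=1$, and it belongs to $\mathcal U$. Taking $p=1,2$ gives $\Gamma$ and $K$, and hence the stated $H=-1/\Gamma$ and $G=-K/\Gamma^2$. The proof of Theorem \ref{main} is unchanged.
\end{proof}

\end{document}
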